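# A Short Primal Proof of Quadratic Convergence for Distributed Multitask Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tutunov, Kim and Bou-Ammar learn the shared parameters of multitask reinforcement learning with a distributed Newton method on the dual. Their main theorem states that the dual gradient first falls by a fixed amount per iteration and then decays quadratically. Arguments for such results begin by establishing, or assuming, that the dual Hessian is Lipschitz continuous. In this paper, we show that this stage can be omitted. One comparison between two primal points gives an inequality from which both phases follow, with better constants. We also show that the explicit version of the theorem in the original supplement is false as printed, because its line search can cycle. With the line search and the accuracy condition corrected, we recover both of its bounds.

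## 1 Introduction

Multitask reinforcement learning (MTRL) reuses experience through parameters that are common to all tasks. When the tasks are spread over a network, fitting these parameters becomes a consensus problem. The authors in [1] solve it by Newton's method on the dual, approximating each direction with Chebyshev polynomials. Their main theorem guarantees a phase of strict decrease followed by one of *quadratic decrease*.

Two lines of work lead to guarantees of this type. The first treats dual Newton methods on networks. The authors in [2] assume a Lipschitz dual Hessian and carry an additive solver error through an induction. The analysis in [1] follows the same plan and, like that in [3], derives the Lipschitz property from the primal costs. Most of its length comes from three steps. First, the primal solution is differentiated with respect to the multipliers. Second, the variation of the inverse primal Hessian is bounded and transferred to the dual. Finally, a three-term bound is squared and rearranged in the induction.

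The other line treats general equations and supplies the shortest earlier arguments we know. Polyak and Tremba [4] obtain both phases from a scalar recursion on the residual norm. Jakovetić, Krejić and Malaspina [5] extend this to directions that are inexact in the sense of [6]. Backtracking on the residual norm is also classical [7], [8, Section 10.3]. The two-phase estimates in these works take a Lipschitz Jacobian and a bound on its inverse as hypotheses. Applying them to the dual therefore still requires the first two steps above.

In this paper, we avoid all three steps. The optimality condition that defines the primal point is *linear* in the multipliers, so a dual step changes the primal gradient by an exactly known amount. Strong convexity then locates the new primal point, with no regularity theory for the dual. We write the resulting estimate with a maximum in place of a sum, which leaves no cross terms in the induction. The convergence proof is in Appendix C.2 and relies on no lemma from the works above. Its backtracking argument is the usual one [2, 7, 8].

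## 2 Background

**Distributed MTRL** takes place on a connected undirected graph $\mathcal G$ with $n\ge2$ nodes. Its Laplacian $\mathcal L$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_n\le n$. Node $i$ holds a copy $\tilde y_i\in\mathbb R^p$ of the shared parameters and a cost $f_i$, the negated objective of its tasks. Collecting the copies coordinate by coordinate in $y\in\mathbb R^{np}$, the problem is

$$\min_y\ f(y)=\sum_{i=1}^n f_i(\tilde y_i)\quad\text{s.t.}\quad My=0,\qquad M=I_p\otimes\mathcal L. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean and spectral norms. The costs satisfy the same assumption as in [1].

**Assumption 1.** *There are $\gamma,\Gamma,\delta>0$ such that each $f_i$ is twice continuously differentiable, with $\gamma I\preceq\nabla^2f_i(x)\preceq\Gamma I$ and $\|\nabla^2f_i(x)-\nabla^2f_i(x')\|\le\delta\|x-x'\|$ for all $x,x'$.*

Up to the order of coordinates, $\nabla^2f$ is block diagonal with blocks $\nabla^2f_i$, so it obeys the same bounds. Integrating it along a segment gives

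$$\gamma\|y'-y\|\le\|\nabla f(y')-\nabla f(y)\|,\qquad \|\nabla f(y+v)-\nabla f(y)-\nabla^2f(y)v\|\le\tfrac{\delta}{2}\|v\|^2. \tag{2}$$

## 3 The Distributed Newton Method

### 3.1 The Laplacian-Based Dual

The dual function is $q(\lambda)=\min_y\{f(y)+\lambda^\top My\}$. Its unique minimiser $y(\lambda)$ and its gradient¹ satisfy

$$\nabla f(y(\lambda))=-M\lambda,\qquad g(\lambda):=My(\lambda)=\nabla q(\lambda). \tag{3}$$

At a given $\lambda$, put $g=g(\lambda)$, $F=\nabla^2f(y(\lambda))$ and $A=MF^{-1}M$. The Newton system² of [1] is $Ad^\star=g$. Define

$$a=\frac{\mu_2^2}{\Gamma},\qquad b=\frac{\mu_n^2}{\gamma},\qquad \kappa=\frac ba,\qquad K_0=\frac{\delta\mu_n}{\gamma^2a}.$$

Since $M^2/\Gamma\preceq A\preceq M^2/\gamma$, the matrices $A$ and $M$ have the same kernel and range, and the non-zero eigenvalues of $A$ lie in $[a,b]$. Hence $g$ is in the range of $A$. Writing $\|x\|_A^2=x^\top Ax$, we also have

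$$a\|x\|_A^2\le\|Ax\|^2\le b\|x\|_A^2\qquad\text{for all }x. \tag{4}$$

### 3.2 Solution Methodology

Starting from any $\lambda_0$, the method iterates $\lambda_{s+1}=\lambda_s+\alpha_sd_s$. We write $g_s$ and $A_s$ for $g$ and $A$ at $\lambda_s$. All we need from the direction is a relative residual bound:

$$\|g_s-A_sd_s\|\le\eta\|g_s\|. \tag{5}$$

The Chebyshev solver of [1, Section 4.2], run with precision $\epsilon$, achieves this with $\eta=\epsilon$. More generally, call $d$ *$\epsilon$-close* if $\|d-d^\star\|_A\le\epsilon\|d^\star\|_A$. This is the accuracy on which the analysis in [1] rests,³ and it gives Equation 5 with $\eta=\epsilon\sqrt\kappa$. Both facts are proved in Appendix C.1.

The step size follows Armijo's rule. Given $\sigma\in(0,\frac12]$, $\beta\in(0,1)$ and a slack $\tau\ge0$, we let $\alpha_s$ be the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which

$$\|g(\lambda_s+\alpha d_s)\|\le(1-\sigma\alpha)\|g_s\|+\tau. \tag{6}$$

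**Theorem 1.** *Let Assumption 1 hold, and let the directions satisfy Equation 5 with $0\le\eta\le1/7$. Fix any $K\ge K_0$ and put $c_1=1/(2K)$. Then every line search terminates, and the iterates obey:*

**Strict Decrease:** *if $\|g_s\|>c_1$, then $\|g_{s+1}\|-\|g_s\|\le-\sigma\beta c_1+\tau$.*

**Quadratic Decrease:** *if $\|g_s\|\le c_1$, then $\alpha_s=\alpha_{s+1}=\dots=1$, and for every $l\ge0$*

$$\|g_{s+l}\|\le 2c_1\max\left\{\frac1{2^{2^l}},\ \frac{3\eta}{2^l}\right\}.$$

To obtain Theorem 1 of [1],⁴ use the Chebyshev solver with $\epsilon\le1/7$, set $\tau=0$, and take $K$ to be

$$K_1:=p\kappa K_0=\frac{p\delta\Gamma^2\mu_n^3}{\gamma^3\mu_2^4}.$$

The first phase then gains at least $c_2\mu_2^4/\mu_n^3$ per step, where $c_2=\sigma\beta\gamma^3/(2p\delta\Gamma^2)$. The second gives $\|g_{s+l}\|\le2c_1/2^{2^l}+\mathcal O(\epsilon)$.

## 4 Comparisons & Results

**Explicit Constants:** The supplement of [1] restates its theorem with the threshold $c_1=1/(2K_1)$ and the slack $\tau_1=2\epsilon n\gamma^2/(p\delta\Gamma)$. With $\eta=\epsilon\sqrt\kappa$, its error constants can be written as $\hat B=(2\eta+\eta^2)/(4K_1)$ and $\tilde\Lambda=4K_1\hat B(1+K_1\hat B)$. Its conclusions are

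$$\|g_{s+1}\|-\|g_s\|\le-\frac{\beta}{8\sqrt n\,K_1}\qquad\text{if }\|g_s\|>c_1, \tag{7}$$

$$\|g_{s+l}\|\le\frac{2^{-2^l}}{K_1}+\hat B+\frac{\tilde\Lambda}{K_1}\left(\frac12-2^{-2^l}\right)\qquad\text{if }\|g_s\|\le c_1,\ l\ge1. \tag{8}$$

**Corollary 1.** *Let Assumption 1 hold and let the directions be $\epsilon$-close. Use Equation 6 with $\sigma=\frac12$ and $\tau=\tau_1$, and suppose $\tau_1\le\beta/(8K_1)$. Then Equations 7 and 8 hold, the former even without the factor $\sqrt n$.*

**Necessary Corrections:** The supplement's statement is false as printed, and Corollary 1 departs from it in three places. First, its line search compares maximum norms with an extra factor $\sqrt n$, whereas Equation 6 compares Euclidean norms. Second, it claims Equation 7 for arbitrarily small $\sigma$. Finally, it places the bound $\beta/(8K_1)$ on $\epsilon$ rather than on $\tau_1$. Appendix B gives a counterexample for each. The corrections agree with the proof in [1], which itself argues from a Euclidean inequality with $\sigma=\frac12$ and from an upper bound on the slack.

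**Benchmarking Against Earlier Proofs:** Even a streamlined use of [4, 5] must differentiate $y(\lambda)$, show that $y(\lambda)$, $F^{-1}$ and $A$ are Lipschitz, and then expand $g$. That route gives the Lipschitz constant $\delta(\mu_n/\gamma)^3$, which leads to $\kappa K_0$ after division by $a^2$. Here, the single line in Equation 9 replaces all of these steps. It also permits $K=K_0$, so the threshold for the quadratic phase is $p\kappa$ times that in [1] and has no explicit dependence on $p$. Moreover, our error term tends to zero for fixed $\epsilon$, in line with the terminal linear phase in [3].

Some ingredients have precedents. Before the maximum is taken, our one-step estimate has the form of [5, Equation (14)]. For an exact direction, the vector $v$ in our proof is the primal part of the infeasible-start Newton step [8, Section 10.3]. The gain from keeping a linear factor out of the Lipschitz estimate is noted for structured equations in [4, Section 5.1].

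## 5 Conclusions & Future Work

We derived both convergence phases of distributed Newton for MTRL from one primal comparison. A natural next question is whether the same comparison extends to local problems that are solved only approximately.

## Footnotes

¹ Minimality gives $g(\lambda')^\top(\lambda'-\lambda)\le q(\lambda')-q(\lambda)\le g(\lambda)^\top(\lambda'-\lambda)$, and $g$ is continuous by the first inequality in Equation 2. Hence $\nabla q=g$.

² The dual Hessian is $-A$. The proof never uses this fact, although it follows from Equation 9.

³ The supplement of [1] also proposes computing the direction from the Laplacian systems $Md=Fy$. These have no solution unless $Fy$ lies in the range of $M$, so we follow the solver in its main text.

⁴ We read its strict decrease inequality as the supplement does, with index $s+1$ in the first term and a negative right-hand side.

---

# Supplementary Material

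## A Algorithmic Details

Let $T_m$ be the Chebyshev polynomial of the first kind of degree $m$. For $\epsilon\in(0,1)$, the solver returns $d=\mathcal P(A)g$, where

$$m=\left\lceil\tfrac12(\sqrt\kappa+1)\ln\tfrac2\epsilon\right\rceil,\qquad \mathcal Q(z)=\frac{T_m\left(\frac{b+a-2z}{b-a}\right)}{T_m\left(\frac{b+a}{b-a}\right)},\qquad \mathcal P(z)=\frac{1-\mathcal Q(z)}{z}.$$

If $a=b$, take $\mathcal Q(z)=1-z/a$. Since $\mathcal Q(0)=1$, the function $\mathcal P$ is a polynomial. Within the solver, any positive interval containing the non-zero spectrum of $A$ may replace $[a,b]$.

A product with $A$ costs two exchanges between neighbours and one local solve. The norm in Equation 6 is computed exactly by summing along a breadth-first spanning tree, in $\mathcal O(\operatorname{diam}\mathcal G)$ rounds per trial.

## B Counterexamples

This section justifies the corrections in Section 4. It is not used in the proof of Theorem 1.

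**The Line Search:** Algorithm 3 of [1], with its loop condition evaluated at the trial point, returns the unit step whenever

$$\|g(\lambda_s+d_s)\|_\infty\le(1-\sigma)\sqrt n\,\|g_s\|_\infty+\tau_1.$$

Take the complete graph on four nodes and $p=1$. Let every $f_i$ be an even function $\phi$ with $\phi''(u)=1+3\min\{u^2,9\}$. Assumption 1 holds with $(\gamma,\Gamma,\delta)=(1,28,18)$, and $\phi'(u)=u+u^3$ on $[-3,3]$.

Let $w=(1,1,-1,-1)^\top$, so that $\mathcal Lw=4w$. At $\lambda=-\frac14\phi'(u)w$ we have $y=uw$, $g=4uw$ and $Aw=16w/\phi''(u)$. The solver returns $d=\frac14(1-\theta(u))\,u\,\phi''(u)\,w$, where $\theta(u)=\mathcal Q(16/\phi''(u))$ is even and continuous, and $|\theta|\le\epsilon$ by Appendix C.1. For $|u|\le3$, a unit step therefore sends $u$ to the point $u^+$ with

$$\phi'(u^+)=(1-\rho(u))\,\phi'(u),\qquad \rho(u)=(1-\theta(u))\frac{1+3u^2}{1+u^2}.$$

For every $\epsilon\le\frac14$ we have $\rho(\frac12)\le1.75$ and $\rho(3)\ge2.1$. Let $u_*$ be the smallest solution of $\rho(u)=2$ in $(\frac12,3)$; for exact directions, $u_*=1$. A unit step exchanges $u_*$ and $-u_*$, and it is accepted because $(1-\sigma)\sqrt4\ge1$. The method thus cycles with $\|g_s\|=8u_*>4>c_1$, however small $\epsilon$ is.

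**Small $\sigma$:** In the same example, start just below $u_*$. The unit step lowers $\|g\|$ by a positive but arbitrarily small amount, and Equation 6 accepts it once $\sigma$ is small enough. The guaranteed decrease must therefore depend on $\sigma$, as it does in Theorem 1.

**The Accuracy Condition:** For quadratic costs, $\delta$ may be taken arbitrarily small, and so may $K_1$. The printed condition $\epsilon\le\beta/(8K_1)$ then admits $\epsilon=1$. For this value $d=0$ is $\epsilon$-close, and the iterate does not move.

## C Theoretical Guarantees

We first record the standard accuracy estimate for the solver, and then analyse the Newton iteration.

### C.1 Accuracy of the Chebyshev Solver

**Lemma 1.** *The Chebyshev direction satisfies $\|g-Ad\|\le\epsilon\|g\|$. Every $\epsilon$-close direction satisfies $\|g-Ad\|\le\epsilon\sqrt\kappa\,\|g\|$.*

**Proof.** We have $g-Ad=\mathcal Q(A)g$ with $g$ in the range of $A$, so it suffices to bound $|\mathcal Q|$ on $[a,b]$. If $a=b$, it vanishes there. Otherwise, we use $|T_m|\le1$ on $[-1,1]$ and $T_m(x)\ge\frac12(x+\sqrt{x^2-1})^m$ for $x\ge1$ to get

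$$|\mathcal Q(z)|\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^m\le2e^{-2m/(\sqrt\kappa+1)}\le\epsilon.$$

For an $\epsilon$-close direction, Equation 4 gives $\|g-Ad\|\le\sqrt b\,\|d^\star-d\|_A\le\epsilon\sqrt b\,\|d^\star\|_A\le\epsilon\sqrt\kappa\,\|g\|$. ∎

### C.2 Convergence Analysis

#### C.2.1 Dual Gradient Bound

**Lemma 2.** *Let $K\ge K_0$, and suppose $\|g-Ad\|\le\eta\|g\|$ with $0\le\eta\le1/7$. Then for every $\alpha\in[0,1]$,*

$$\|g(\lambda+\alpha d)\|\le\Big(1-\alpha+\alpha\max\{3\eta,\ \alpha K\|g\|\}\Big)\|g\|.$$

**Proof.** Put $y=y(\lambda)$, $y^+=y(\lambda+\alpha d)$ and $v=-F^{-1}Md$. We compare $y^+$ with $y+\alpha v$. By Equation 3, $\nabla f(y^+)=\nabla f(y)+\alpha Fv$ holds exactly. The two inequalities in Equation 2 thus give

$$\gamma\|y^+-(y+\alpha v)\|\le\|\nabla f(y)+\alpha Fv-\nabla f(y+\alpha v)\|\le\tfrac\delta2\alpha^2\|v\|^2. \tag{9}$$

By Equation 4 and $\|Ad\|^2\le(1+\eta)^2\|g\|^2\le\frac43\|g\|^2$,

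$$\gamma\|v\|^2\le v^\top Fv=\|d\|_A^2\le\frac{4}{3a}\|g\|^2. \tag{10}$$

Since $My=g$ and $Mv=-Ad$,

$$g(\lambda+\alpha d)=My^+=(1-\alpha)g+\alpha(g-Ad)+M(y^+-y-\alpha v).$$

As $\|M\|=\mu_n$, Equations 9 and 10 bound the norm of the last term by $\frac23\alpha^2K_0\|g\|^2$. Hence

$$\|g(\lambda+\alpha d)\|\le(1-\alpha)\|g\|+\alpha\left[\tfrac13\cdot3\eta+\tfrac23\cdot\alpha K\|g\|\right]\|g\|.$$

The bracket is a weighted average of $3\eta$ and $\alpha K\|g\|$, so it is at most their maximum. ∎

#### C.2.2 Proof of the Main Theorem

If $\alpha\in(0,1]$ and $\alpha\|g_s\|\le c_1$, the maximum in Lemma 2 is at most $\frac12$. Then $\|g(\lambda_s+\alpha d_s)\|\le(1-\frac\alpha2)\|g_s\|$, so *every such $\alpha$ passes the test in Equation 6*. In particular, the search terminates.

**Strict decrease.** Let $\|g_s\|>c_1$. Either $\alpha_s=1$ or the trial $\alpha_s/\beta$ failed. In both cases $\alpha_s\|g_s\|>\beta c_1$, and Equation 6 gives $\|g_{s+1}\|-\|g_s\|\le-\sigma\beta c_1+\tau$.

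**Quadratic decrease.** Let $\|g_s\|\le c_1$ and put $x_l=K\|g_{s+l}\|$, so that $x_0\le\frac12$. Whenever $x_l\le\frac12$, the unit step passes and Lemma 2 gives

$$x_{l+1}\le\max\{x_l^2,\ 3\eta x_l\}\le x_l/2.$$

Hence all steps are unit steps, and $x_l\le2^{-l-1}$. The claim is $x_l\le\max\{2^{-2^l},3\eta2^{-l}\}$, which holds for $l=0$. Suppose it holds for $l$. If $x_l\le2^{-2^l}$, then $x_l^2\le2^{-2^{l+1}}$ and $3\eta x_l\le3\eta2^{-l-1}$. Otherwise, $x_{l+1}\le x_l/2\le3\eta2^{-l-1}$. In either case the claim holds for $l+1$. ∎

### C.3 Recovering the Explicit Constants

**Proof of Corollary 1.** By Lemma 1, Equation 5 holds with $\eta=\epsilon\sqrt\kappa$. Since

$$K_1\tau_1=2\epsilon\kappa\,\frac{n\mu_n}{\mu_2^2}\ge2\eta,$$

the hypothesis gives $\eta\le1/16$, and Theorem 1 applies with $K=K_1$. The decrease in the first phase is at least $\beta/(4K_1)-\tau_1\ge\beta/(8K_1)$, which proves Equation 7.

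In the second phase, $3\eta2^{-l}$ is at most $\frac14$ for $l=1$ and at most $\eta$ for $l\ge2$. Hence $K_1\|g_{s+l}\|\le2^{-2^l}+\eta$. For $l\ge1$, the last two terms of Equation 8 sum to at least $2\hat B\ge\eta/K_1$, which proves Equation 8. ∎

**Remark.** For $\epsilon$-close directions with $\eta=\epsilon\sqrt\kappa\le1/7$, Equation 8 also holds for the *uncorrected* line search, with any $\sigma\in(0,\frac12]$. Indeed, if $\|g_s\|\le1/(2K_1)$, Lemma 2 with $K=K_0$ gives

$$\|g(\lambda_s+d_s)\|_\infty\le\max\left\{\frac{3\eta}{2K_1},\ \frac{\|g_s\|}{2p}\right\}\le\max\left\{\tau_1,\ \tfrac12\sqrt n\,\|g_s\|_\infty\right\}.$$

That search therefore returns the unit step, which is all the proof of the second phase uses.
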